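# Frozen Cluster Sizes in Microclustering with Application to Almost Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric priors for microclustering are meant to leave the distribution of cluster sizes unconstrained. The negative binomial–Dirichlet (NBD) model therefore draws this distribution from a Dirichlet process. However, the model is used conditioned on the number of data points $N$. We ask how many different cluster sizes it then produces. With fixed hyperparameters and a geometric base measure, the answer for typical $N$ is $\log\log N/\log 5+O_p(1)$, and the sizes have orders $N^{1/2},N^{1/10},N^{1/50},\ldots$ The sizes are also frozen: apart from $O_p(1)$ data points, an explicit arithmetic recursion fixes the number of data points in each size class and leaves at most two options for each size. For base measures with tails $\exp(-Bm^\beta)$, the number $5$ becomes $\max\{3+2/\beta,\,1+\beta\}$. The proof also settles a conjecture of Chan on almost squares in short intervals.

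## 1 Introduction

Applications such as entity resolution call for priors over partitions in which every cluster is small compared with the data set. Zanella et al. [1] formalized this requirement as the microclustering property and proposed Kolchin partition models to meet it. The more flexible of their two models, the NBD model, treats the whole distribution of cluster sizes as unknown. Betancourt, Zanella, and Steorts [2] later warned that conditioning on $N$ can distort this distribution, and noted that the large-$N$ behavior of the NBD model was not understood. Subsequent work obtained asymptotic results for other priors [2, 3, 4]. There is also a detailed theory for Gibbs partitions with a fixed size distribution [5, 6] and for limit shapes of multiplicative measures on integer partitions [7, 8]. These results do not describe a size distribution that is itself reweighted by the conditioning.

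We measure the flexibility that survives conditioning by the number of distinct cluster sizes. This number turns out to depend on how well $N$ can be approximated by a product of two integers of prescribed magnitudes. Chan [9, 10] studied that problem for almost squares. His bounds are not strong enough for our purpose, so we prove the bound that he conjectured. In section 2, we define the cluster-size profile. In section 3, we describe the profile of the NBD model and give the application to almost squares. The proofs are in appendices A–D.

## 2 The Cluster-Size Profile

The NBD model [1, section 3.2] generates cluster sizes by
$$K\sim\mathrm{NegBin}(a,q),\qquad \boldsymbol\mu\sim\mathrm{Dir}(\alpha,\boldsymbol\mu^{(0)}),\qquad N_1,\ldots,N_K\mid K,\boldsymbol\mu\overset{\text{iid}}{\sim}\boldsymbol\mu .$$
Here $K$ and $\boldsymbol\mu$ are independent, $P(K=k)\propto (a)_k\,q^k/k!$ for $k\ge1$, and $(a)_k$ is the rising factorial. We fix $a,\alpha>0$ and $q\in(0,1)$, and write $A=\log(1/q)$. We assume that, for some $B,\beta>0$,
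$$\log\mu^{(0)}_m=-Bm^\beta+O(\log(m+1))\quad\text{for all }m\ge1. \tag{1}$$
Geometric and negative binomial base measures satisfy equation 1 with $\beta=1$.

Suppose that a partition of $N$ data points has distinct cluster sizes $m_1>\cdots>m_{D_N}$, with $k_j$ clusters of size $m_j$. We call $(k_j,m_j)$ the $j$th *layer* and $k_jm_j$ its *mass*. The list of layers is the *profile*. Given its profile, an NBD partition is uniformly distributed.

Let $p(n)$ be the probability that $N_1+\cdots+N_K=n$, with $\boldsymbol\mu$ integrated out. Let $P_n$ be the distribution of the profile given this event. In the absence of likelihood terms, this is the distribution targeted by the sampler in [1, section 3.2].

Because $P_n$ depends erratically on $n$, our sharpest results concern a *typical* $N$. This means that $N$ is uniform on $\{1,\ldots,\bar N\}$ and the profile is drawn from $P_N$. We write $Y\asymp_pY'$ if $Y/Y'$ is bounded in probability away from $0$ and $\infty$ as $\bar N\to\infty$.

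## 3 Frozen Profiles in the NBD Model

We start by defining two exponents:
$$\gamma=\frac{\beta}{1+\beta}\qquad\text{and}\qquad \rho=\min\Big\{\frac{\gamma}{2+\gamma},\,1-\gamma\Big\}=\frac1{\max\{3+2/\beta,\;1+\beta\}}.$$

### 3.1 The Remainder Map

Up to polynomial factors, a layer $(k,m)$ has weight $\exp(-Ak-Bm^\beta)$ (see appendix A). The base measure is charged only once per layer, however many clusters the layer contains. Over real $k,m>0$ with $km=s$, the minimum of $Ak+Bm^\beta$ is $cs^\gamma$, attained at $m=m_*(s)$, where
$$m_*(s)=\Big(\frac{As}{\beta B}\Big)^{1-\gamma}\qquad\text{and}\qquad c=(1+\beta)B\Big(\frac{A}{\beta B}\Big)^{\gamma}.$$
Because $s^\gamma$ is concave, the model favors a single layer. However, $N$ rarely has a divisor close enough to $m_*(N)$, so some data points are left over.

A *candidate* for $n\ge1$ is a pair of positive integers $(k,m)$ with $n/2<km\le n$. Its *remainder* is $r=n-km$, and its *cost* is
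$$F_n(k,m)=Ak+Bm^\beta+cr^\gamma-cn^\gamma .$$
Let $F(n)$ be the minimum cost. Let $T(n)$ be the smallest remainder among the minimizers, and set $T(0)=0$. We then define
$$n_0=N,\qquad n_j=T(n_{j-1}),\qquad s_j=n_{j-1}-n_j .$$
These integers are deterministic functions of $N$.

### 3.2 Results

Our first result holds for every $N$.

**Theorem 1.** *There is a constant $C$ such that, for all $N\ge3$ and $t\ge1$,*
$$P_N\Big(D_N>\frac{\log\log N}{\log(1+\beta)}+t\Big)\le\frac Ct .$$

Our main result identifies the layers. Let $E_t$ be the event that, for every $j\ge1$ with $n_{j-1}>t$, the $j$th layer exists and has the following properties:

- its mass is exactly $s_j$;
- $m_j$ is the divisor of $s_j$ closest to $m_*(s_j)$ from below, or the one closest from above;
- $|m_j/m_*(s_j)-1|\le s_j^{-\rho/2}$.

On $E_t$, these layers contain all but at most $t$ of the data points.

**Theorem 2.** *There are constants $C,\eta>0$, not depending on $\bar N$, such that for typical $N$:*

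*(a) $P(E_t)\ge1-Ct^{-\eta}$ for all $t\ge1$;*

*(b) $\mathbb E\,\big|\log(1+n_j)-\rho^j\log(1+N)\big|\le C$ for all $j\ge0$.*

The bound in part (b) is uniform in $j$, so we can follow the recursion to its end.

**Corollary 1.** *For typical $N$,*
$$D_N=\frac{\log\log N}{\log\max\{3+2/\beta,\;1+\beta\}}+O_p(1).$$
*For each fixed $j$, we have $m_j\asymp_pN^{(1-\gamma)\rho^{j-1}}$ and $k_j\asymp_pN^{\gamma\rho^{j-1}}$. Moreover,*
$$|m_1-m_*(N)|\asymp_pN^{1-\gamma-\rho}\qquad\text{and}\qquad-\log p(N)-cN^\gamma\asymp_pN^{\gamma-2\rho}.$$

The coefficient of $\log\log N$ is largest at $\beta=1+\sqrt3$. For smaller $\beta$, the model chooses among polynomially many values of $m_1$ to obtain a small remainder. For larger $\beta$, the size $m_1$ stays within $O_p(1)$ of $m_*(N)$.

### 3.3 The Geometric Base Measure

The simulation in [1, section 3.3] uses $a=\alpha=1$, $q=1/2$, and $\mu^{(0)}_m=2^{-m}$. In this case, the recursion minimizes $k+m+2\sqrt{n-km}$. The sizes have orders $N^{1/2},N^{1/10},N^{1/50},\ldots$, and the largest differs from $\sqrt N$ by order $N^{3/10}$. The two options for each layer are $(k,m)$ and $(m,k)$.

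The following heuristic explains the number $5$. Moving $m$ away from $\sqrt N$ by a relative amount $\delta$ costs about $\delta^2\sqrt N$. The products available at this cost have density about $\delta$. The best of them should leave a remainder of about $1/\delta$, which costs $\delta^{-1/2}$. The two costs balance when $1/\delta=N^{1/5}$.

The restriction to typical $N$ is necessary. If $N$ is a perfect square, then $F(N)=T(N)=0$. Lemma 2 below then shows that only $O_p(\log^2N)$ data points lie outside the first layer.

### 3.4 Application to Almost Squares

An integer $s$ is a *$(\theta,C)$-almost square* if it is a product of two integers within $Cs^\theta$ of $\sqrt s$. For $1/4<\theta\le1/2$, Chan conjectured that almost every $x$ is within $x^{1/2-\theta+\epsilon}$ of such an integer ([9]; see [10, conjecture 1]). He proved this with the distance $x^{1-2\theta}\log^{5+\epsilon}x$ [10, theorem 1].

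The heuristic above requires the distance $x^{1/5}$ at $\theta=3/10$. There, Chan's exponent is $2/5$, and an elementary argument gives $1/4$ [11]. The estimate behind theorem 2 gives the conjectured exponent throughout the range.

**Theorem 3.** *Let $1/4<\theta\le1/2$, $C>0$, and $\psi(x)\to\infty$. For all $x\in[X,2X]$ outside a set of measure $o(X)$, there is a $(\theta,C)$-almost square in*
$$\big[\,x-\psi(x)\,(x^{1/2-\theta}+\log x),\;x\,\big].$$

There are only $O(X^{1/2+\theta})$ such integers up to $2X$. For $\theta<1/2$, theorem 3 is therefore optimal up to the factor $\psi$.

## 4 Summary

The NBD model places a nonparametric prior on cluster sizes, but with fixed hyperparameters, conditioning on $N$ removes almost all of the resulting variety. We showed that, for typical $N$, the number of distinct sizes is an explicit multiple of $\log\log N$ up to a bounded error. We also showed that the arithmetic of $N$ dictates the sizes themselves.

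Fixed hyperparameters are the setting in which [1] examines the microclustering property. The entity-resolution experiments in [1] instead choose $a$ and $q$ according to $N$. Our results do not cover that choice, but they give a reason to make it. We have determined orders of magnitude for the later layers, and we leave open whether $m_2/N^{1/10}$ has a limiting distribution when $\beta=1$.

## A Derivation of the Profile Weights

In this appendix, we derive $P_n$ and bound its normalizing constant. We write $f\ll g$ for $f=O(g)$, and $f\asymp g$ if $f\ll g\ll f$. In appendices A–C, all constants, and the meaning of "large," depend only on the hyperparameters.

A profile with $K=\sum_jk_j$ clusters arises from $K!/\prod_jk_j!$ sequences of sizes. The formula for Dirichlet moments therefore shows that its probability is proportional to $g(K)\prod_jw(k_j,m_j)$, where
$$g(K)=\frac{(a)_K}{(\alpha)_K}\asymp K^{a-\alpha}\qquad\text{and}\qquad w(k,m)=q^k\,\frac{(\alpha\mu^{(0)}_m)_k}{k!}.$$
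For $0<b\le\alpha$, the quantity $(b)_k/k!=(b/k)\prod_{i=1}^{k-1}(1+b/i)$ lies between $b/k$ and $b(ek)^\alpha$. Hence
$$\log w(k,m)=-Ak-Bm^\beta+O(\log(km+1)). \tag{2}$$

We call $\prod_jw(k_j,m_j)$ the *weight* of a profile. Let $Z_n$ be the total weight of the profiles of $n$, with $Z_0=1$. Let $Q_n$ be the distribution proportional to weight. Then $P_n$ and $Q_n$ differ by factors $n^{O(1)}$, as do $p(n)$ and $Z_n$.

For any pair $(k,m)$, we write $s=km$ and $u=m/m_*(s)$. Direct substitution gives
$$Ak+Bm^\beta=cs^\gamma(1+\phi(u)),\qquad\text{where }\phi(u)=\gamma/u+(1-\gamma)u^\beta-1 .$$
The function $\phi$ decreases on $(0,1]$ and increases on $[1,\infty)$, with $\phi(1)=\phi'(1)=0<\phi''(1)$. A candidate has $r<s$, so concavity gives $(1-\gamma)r^\gamma\le s^\gamma+r^\gamma-n^\gamma\le r^\gamma$. Therefore,
$$F_n(k,m)=cs^\gamma\phi(u)+c(s^\gamma+r^\gamma-n^\gamma)\asymp n^\gamma\phi(u)+r^\gamma. \tag{3}$$

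**Lemma 1.** *We have $F(n)\ll n^{\gamma(1-\rho)}$. There are constants $C,c_1>0$ such that, for all $n\ge0$,*
$$\exp\big(-cn^\gamma-Cn^{\gamma(1-\rho)}\big)\le Z_n\le(n+1)^C\exp(-cn^\gamma).$$
*The profiles of $n$ with no layer of mass above $n/2$ have total weight at most $(n+1)^C\exp(-(c+c_1)n^\gamma)$.*

*Proof.* For large $n$, take $m=\lceil m_*(n)\rceil$ and $k=\lfloor n/m\rfloor$. This candidate has $r<m\ll n^{1-\gamma}$ and
$$Ak+Bm^\beta\le cn^\gamma\big(1+\phi(m/m_*(n))\big)=cn^\gamma+O(n^{\gamma-2(1-\gamma)}).$$
Because $\rho\le\min\{\gamma,1-\gamma\}$, the bound on $F(n)$ follows.

Because $r<m$, we can add this layer to any profile of $r$. Thus $Z_n\ge w(k,m)Z_r$, and
$$-\log Z_n\le cn^\gamma+O(n^{\gamma(1-\rho)})-\log Z_r .$$
Since $r<n/2$, iteration gives $-\log Z_n\le O(n^\gamma)$ for all $n$. Applying this to the last term gives the lower bound on $Z_n$.

The upper bounds follow from the usual one-big-jump argument. Let a profile have masses $\sigma_1\ge\sigma_2\ge\cdots$, and put $b=\sum_i\sigma_i^\gamma-n^\gamma$. Concavity gives $n^\gamma\le\sigma_1^\gamma+\gamma\sum_{i\ge2}\sigma_i^\gamma$, so $b\ge(1-\gamma)\sum_{i\ge2}\sigma_i^\gamma$. By equation 2, the weight of the profile is at most
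$$(n+1)^{C'}e^{-cn^\gamma-cb/2}\prod_{i\ge2}(\sigma_i+1)^{C'}e^{-c(1-\gamma)\sigma_i^\gamma/2}.$$
There are at most $n^2$ choices for the heaviest layer. The sum of the last product over all sets of other layers is at most
$$\prod_{k,m\ge1}\Big(1+(km+1)^{C'}e^{-c(1-\gamma)(km)^\gamma/2}\Big)<\infty .$$
Finally, $b\ge0$ always, and $b\ge(2^{1-\gamma}-1)n^\gamma$ if $\sigma_1\le n/2$. ∎

## B Proof of the Bound for Every $N$

In this appendix, we show how to remove one layer, and we deduce theorem 1.

**Lemma 2.** *There is a constant $c_0>0$ with the following property. Let $n$ be large, let $0\le z\le c_0n^{\gamma(1-\gamma)}$, and let $\mathcal S$ be the set of candidates of cost at most $F(n)+z$. Put $\mathcal E=T(n)^{\gamma(1-\rho)}+\log n$.*

*(a) Every candidate in $\mathcal S$ has $u=1+o(1)$, $m\asymp n^{1-\gamma}$, $k\asymp n^\gamma$, and $r<m$.*

*(b) Under $P_n$ or $Q_n$, the first layer lies outside $\mathcal S$ with probability at most $e^{-z+O(\mathcal E)}$. Also, $-\log p(n)=cn^\gamma+F(n)+O(\mathcal E)$.*

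*(c) Condition on the first layer being a given member of $\mathcal S$. Under $Q_n$, the other layers have distribution $Q_r$. Under $P_n$, they lie in any set $\mathcal A$ with probability $O(Q_r(\mathcal A)+1/n)$.*

*Proof.* (a) We take $c_0\le1$. By lemma 1, the costs in $\mathcal S$ are $o(n^\gamma)$. Equation 3 gives $u\to1$ and $r=o(n)$, and the orders of $m$ and $k$ follow.

Suppose that $r\ge m$. Replacing $k$ by $\lfloor n/m\rfloor$ at least halves the remainder, so it lowers the cost by at least $c(1-2^{-\gamma})r^\gamma-Ar/m$. Since $r^{1-\gamma}=o(m)$, this saving is $\gg r^\gamma\gg n^{\gamma(1-\gamma)}$. For small enough $c_0$, the new cost is below $F(n)$, which is impossible.

(b) By part (a), a member of $\mathcal S$ can occur only as the first layer, and it can be followed by any profile of its remainder. Using a minimizer with remainder $T(n)$, equation 2 and lemma 1 give
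$$Z_n\ge\exp\big(-cn^\gamma-F(n)-O(\mathcal E)\big).$$
Conversely, the profiles containing a given candidate have total weight at most
$$w(k,m)Z_r\le n^{O(1)}\exp\big(-cn^\gamma-F_n(k,m)\big).$$
There are at most $n^2$ candidates. The last claim of lemma 1 covers the profiles that contain no candidate, because $F(n)+z=o(n^\gamma)$. Both assertions follow.

(c) The statement for $Q_n$ follows from the product form of the weight. Under $P_n$, the distribution $Q_r$ is reweighted by $g(k+K')/g(k)$, where $K'$ is the number of remaining clusters. This ratio is $\asymp1$ if $K'\le k$, and it is always at most $n^{O(1)}$. Finally,
$$Q_r(K'>k)\le Z_r^{-1}e^{-Ak/2}\prod_{k',m'\ge1}\big(1+e^{Ak'/2}w(k',m')\big)\le e^{-Ak/3},$$
because the product converges and $-\log Z_r\le O(r^\gamma)=o(k)$. ∎

*Proof of theorem 1.* We may assume that $t$ is large and $t<N$. Apply lemma 2 with $z=c_0n^{\gamma(1-\gamma)}$. Since $T(n)\ll n^{1-\gamma}$, we have $\mathcal E=o(z)$. With probability $1-O(1/n)$, the first layer therefore lies in $\mathcal S$ and leaves at most $\min\{n/2,\,C'n^{1-\gamma}\}$ data points.

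Starting from $n=N$, we use part (c) to repeat this step until at most $t$ data points remain. The totals at least halve, so the probability of any failure is $O(1/t)$. After $j$ successful steps, $O(N^{(1-\gamma)^j})$ data points remain. The procedure thus stops within $\lceil\log\log N/\log(1+\beta)\rceil$ steps, and at most $t$ layers are left. ∎

## C Proof of the Results for Typical $N$

In this appendix, we prove theorem 2 and corollary 1. The main difficulty is that $T$ must be iterated about $\log\log N$ times, so we cannot lose a constant factor at each step. We avoid this loss by using a family of uniform distributions that $T$ nearly preserves. The device is analogous to the growth lemmas of hyperbolic dynamics [12].

An interval of integers $I$ has *scale* $X=\min I$. It is *wide* if $I\subseteq[X,2X]$ and $|I|\ge X^{1-\rho/2}$. We write $\mathbb E_I$ for the average over $n\in I$, and define
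$$M=X^{1-\gamma},\quad V=X^\gamma,\quad G=X^\rho,\quad\Psi=G^{\gamma\rho/48},\quad\Delta=G^\gamma\Psi^{-6}.$$
Thus $\Psi=X^\eta$, where $\eta=\gamma\rho^2/48$. The definition of $\rho$ gives
$$G\le M\qquad\text{and}\qquad G^{2+\gamma}\le V, \tag{4}$$
with equality in at least one of the two. It also gives $G^3\le X$.

A candidate for $n\in I$ is *cheap* if its cost is at most $F(n)+\Delta$. For large $X$, lemma 2 applies with $z=\Delta$.

**Lemma 3.** *There is a constant $C_0$ such that the following hold when $n$ is uniform on a wide interval $I$ of large scale.*

*(a) For each $\psi\in[1,\Psi]$, with probability $1-O(1/\psi)$, all cheap candidates satisfy*
$$\frac G{\psi^2}\le r\le C_0\psi G\qquad\text{and}\qquad\frac1{\psi^2G}\le|u-1|\le\frac{C_0\psi}G. \tag{5}$$

*(b) With probability $1-O(1/\Psi)$, all cheap candidates have the same mass, at most one has $u<1$, and at most one has $u>1$.*

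We call $n\in I$ *regular* if it satisfies the conclusion of part (b) and that of part (a) with $\psi=\Psi$. The proportion of irregular $n$ is $O(X^{-\eta})$.

**Lemma 4.** *If $I$ is wide and has large scale $X$, then for every function $f\ge0$,*
$$\mathbb E_I\big[f(T(n))\,\mathbf 1(n\text{ is regular})\big]\le\max_J\mathbb E_Jf,$$
*where $J$ ranges over the wide intervals of scale at most $X/2$.*

We first deduce the main results from these two lemmas.

*Proof of theorem 2.* Apart from a bounded initial segment, $\{1,\ldots,\bar N\}$ is a disjoint union of wide intervals of the form $(2^{-i-1}\bar N,2^{-i}\bar N]\cap\mathbb Z$. It therefore suffices to prove both bounds uniformly over wide intervals.

(a) We may assume that $t$ is large. Let $f(n)$ be the probability that $E_t$ fails under $Q_n$, so $f(n)=0$ for $n\le t$. For regular $n$,
$$T(n)^{\gamma(1-\rho)}\ll G^\gamma\Psi^{-47}=o(\Delta).$$
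By lemma 2(b), the first layer is then cheap with probability at least $1-e^{-\Delta/2}$.

A cheap first layer meets the three conditions of $E_t$ for $j=1$. First, it has the same mass as the minimizer. Second, a closer divisor on the same side of $m_*(s_1)$, or equal to it, would give another cheap candidate, which regularity excludes. Third, $|u-1|\le C_0\Psi/G\le s_1^{-\rho/2}$.

Lemma 2(c) now gives $f(n)\le e^{-\Delta/2}+f(T(n))$ for regular $n$. By lemma 4,
$$\mathbb E_If\le O(X^{-\eta})+\max_J\mathbb E_Jf .$$
We iterate until the scale is at most $t/2$, where $f$ vanishes. The scales at least halve, so $\mathbb E_If\ll t^{-\eta}$ for every wide $I$.

Under $P_n$, the failure probability is zero for $n\le t$. For regular $n$, it is $O(e^{-\Delta/2}+f(T(n))+1/n)$ by lemma 2. One more application of lemma 4 proves part (a).

(b) Let $\omega(n)=|\log(1+T(n))-\rho\log(1+n)|$, so $\omega(n)\le\log(1+n)$. By lemma 3(a), for every $\psi\in[1,\Psi]$ we have $\omega(n)\le2\log\psi+O(1)$ with probability $1-O(1/\psi)$. Since $\omega\ll\log\Psi$ on $I$, it follows that $\mathbb E_I\omega\ll1$.

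For $i\ge1$, lemma 4 gives
$$\mathbb E_I[\omega\circ T^i]\le O(X^{-\eta}\log X)+\max_J\mathbb E_J[\omega\circ T^{i-1}].$$
We iterate until $i=0$ or the scale is bounded. The errors are summable, so $\mathbb E_I[\omega\circ T^i]\ll1$ uniformly in $I$ and $i$. Part (b) follows because
$$\big|\log(1+n_j)-\rho^j\log(1+N)\big|\le\sum_{i=0}^{j-1}\rho^{\,j-1-i}\,\omega(n_i). \qquad ∎$$

*Proof of corollary 1.* Let $j_0=\lceil\log\log\bar N/\log(1/\rho)\rceil$, so $\rho<\rho^{j_0}\log\bar N\le1$. Note that $\log N/\log\bar N\to1$ in probability.

By theorem 2(b), $n_{j_0}=O_p(1)$. Given $\epsilon>0$, choose $t$ so that $E_t$ and $n_{j_0}\le t$ both hold with probability at least $1-\epsilon$. On this event, $D_N\le j_0+t$.

Theorem 2(b) also gives $\log(1+n_{j_0-i})\ge\rho^{1-i}/2-O_p(1)$, uniformly in $0\le i\le j_0$. For a large fixed $i$ and all large $\bar N$, we therefore have $n_{j_0-i}>t$ with probability at least $1-\epsilon$. Together with $E_t$, this gives $D_N>j_0-i$ and proves the formula for $D_N$.

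For fixed $j$, we have $s_j\asymp n_{j-1}\asymp_pN^{\rho^{j-1}}$. Theorem 2(a) then gives the orders of $m_j$ and $k_j$.

Finally, the first layer is cheap with probability tending to one. By equation 5, both it and the minimizer have $|u-1|\asymp_pN^{-\rho}$ and $r\asymp_pN^\rho$. Since $r/N=o_p(N^{-\rho})$, the claim about $m_1$ follows. Equations 3 and 4 give $F(N)\asymp_pN^{\gamma-2\rho}$, which dominates the error term in lemma 2(b). ∎

To prove lemma 3, we need one supporting result, which we prove in appendix D.

**Lemma 5.** *Let $U\ge2$ and $H\ge1$. Consider $W\ge1$ consecutive integers $v\in[U,2U]$ and $Y\ge8U$ consecutive integers $n$. The proportion of these $n$ for which $n\bmod v>H$ for every $v$ is*
$$\ll\frac U{HW}+\frac{U^2}{HY}+\Big(\frac{U^2}{WY}+\frac1H\Big)\log U,$$
*with an absolute implied constant.*

*Proof of lemma 3(a).* Split $I$ into intervals of $Y\asymp X/G$ integers. On the interval starting at $\nu$, let
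$$U=\min\{m_*(\nu),\,\nu/m_*(\nu)\}\asymp\min\{M,V\},\qquad W=\lceil U/G\rceil,\qquad H=\psi G .$$
By equation 4, $G\ll U\ll\sqrt X$, so $W\asymp U/G$. We apply lemma 5 to the first $W$ integers $v\ge U$. The first two terms are $O(1/\psi)$. Also, $U^2/(WY)\ll G^2/V\le G^{-\gamma}$ and $1/H\le1/G$. The exceptional proportion is therefore $O(1/\psi)$.

For every other $n$, choose $v$ with $n\bmod v\le H$. Then $v=U(1+O(1/G))$ and $v\lfloor n/v\rfloor=\nu(1+O(1/G))$. In the appropriate order, $v$ and $\lfloor n/v\rfloor$ form a candidate with $|u-1|\ll1/G$ and $r\le\psi G$. By equation 3, every cheap candidate therefore satisfies
$$V(u-1)^2+r^\gamma\ll V/G^2+(\psi G)^\gamma .$$
By equation 4, $|u-1|\ll\psi/G$. If $V=G^{2+\gamma}$, the display also gives $r\ll\psi G$. Otherwise $G=M$, and lemma 2(a) gives $r<m\ll G$. This proves the upper bounds in equation 5.

For the lower bounds, let $I^+=[X-X/G,\,\max I]$. Let $\mathcal P(\delta)$ be the set of pairs with $km\in I^+$ and $|u-1|\le\delta$. We claim that
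$$|\mathcal P(\delta)|\ll\delta|I|\qquad\text{for }G^{-2}\le\delta\le G^{-1/2}.$$
Indeed, $\delta\le|I|/X$, so $m=u\,m_*(km)$ lies in an interval of length $O(M|I|/X)$. Because $u$ is a constant multiple of $m^\gamma k^{\gamma-1}$, each $m$ confines $k$ to an interval of length $O(\delta V)$. Both $M|I|/X$ and $\delta V$ are at least one, so the claim follows.

The number of $n$ that satisfy the upper bounds in equation 5 but violate a lower bound is thus at most
$$|\mathcal P(C_0\psi/G)|\,(G/\psi^2+1)+|\mathcal P(1/(\psi^2G))|\,(C_0\psi G+1)\ll|I|/\psi. \qquad ∎$$

*Proof of lemma 3(b).* We consider only those $n$ that satisfy equation 5 with $\psi=\Psi$. Put $\delta=C_0\Psi/G$ and $R=C_0\Psi G$. Let $(k,m)$ and $(k',m')$ be distinct cheap candidates for the same $n$, labeled so that $h=k'm'-km\ge0$. Then $h\le R$. By lemma 2(a), $h<m$, $k=\lfloor n/m\rfloor$, and $k'=\lfloor n/m'\rfloor$. In particular, $m\ne m'$.

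Cover $I^+$ by $O(|I|/(\delta X))$ *cells* of length $\delta X$. The cell containing $km$ confines $m$ and $m'$ to an interval of length $O(\delta M)$. It confines $k$ and $k'$ to an interval of length $O(\delta V)$.

Write $m'-m=dx$ and $k-k'=dy$, where $d\ge1$ and $\gcd(x,y)=1$. Then $1\le|x|\ll\delta M$ and
$$xk'-ym=h/d. \tag{6}$$
Fix the cell, $h$, $d$, and $x$. Since $y=xk'/m+O(1)$, there are $O(1+\delta|x|V/M)$ choices for $y$. Given $y$, equation 6 fixes $m$ modulo $|x|$, leaving $O(\delta M/|x|)$ choices. These values determine both candidates. The number of possibilities is therefore
$$\ll\delta M/|x|+\delta^2V. \tag{7}$$

*Different masses.* Fix $h\ge1$. Then $d\mid h$. Let $\tau(h)$ be the number of divisors of $h$. We sum equation 7 over $x$, $d$, and the cells. Since $\delta^2V\gg1$, there are $O(\tau(h)\,\delta^2|I|\log X)$ pairs of candidates.

For each pair, the difference between the costs is a constant plus $c\big((r'+h)^\gamma-r'^\gamma\big)$, where $r'=n-k'm'\in[0,R-h]$. Its derivative in $r'$ is negative and has magnitude $\gg hR^{\gamma-2}$. Both candidates can therefore be cheap for only $O(1+\Delta R^{2-\gamma}/h)=O(\Delta R^{2-\gamma}/h)$ values of $n$.

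Because $\sum_{h\le R}\tau(h)/h\ll\log^2X$, the total number of such $n$ is
$$\ll\delta^2|I|\,\Delta R^{2-\gamma}\log^3X\ll|I|\,\Psi^{-2}\log^3X\ll|I|/\Psi .$$

*Equal masses.* Suppose that $h=0$ and that $u$ and $u'$ lie on the same side of $1$. By equation 5, $|\phi'|\gg1/(\Psi^2G)$ between them. Equations 3 and 4 then give
$$|u-u'|\ll\Delta\Psi^2G/V\le\xi,\qquad\text{where }\xi=\Psi^{-4}/G .$$
Each $x$ therefore allows $O(\xi M/|x|)$ values of $d$. Moreover, $y=xk'/m$ is a nonzero integer, so $|x|\gg M/V$. By equation 7, the number of pairs per cell is
$$\ll\sum_x\frac{\xi M}{|x|}\Big(\frac{\delta M}{|x|}+\delta^2V\Big)\ll\xi\delta X+\xi\delta^2X\log X\ll\xi\delta X .$$
There are thus $O(\xi|I|)$ pairs in total. Each is relevant to at most $R+1$ values of $n$, and $\xi R\ll\Psi^{-3}$. ∎

*Proof of lemma 4.* Let $\ell=\lceil G^{1-\rho/4}\rceil$, and split $I$ into blocks of between $\ell$ and $2\ell$ consecutive integers. Our choice of $\Psi$ ensures that
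$$\ell=o(G/\Psi^2),\qquad\ell^\gamma=o(\Delta),\qquad(\Psi G)^{1-\rho/2}=o(\ell). \tag{8}$$

Let $n$ and $n'$ be regular integers in the same block, with minimizers $\pi$ and $\pi'$. Their remainders exceed $2\ell$, so both minimizers are candidates for both integers. Because $|r^\gamma-r'^\gamma|\le|r-r'|^\gamma$,
$$F_n(\pi')-F_n(\pi)\le F_{n'}(\pi')-F_{n'}(\pi)+2c(2\ell)^\gamma\le\Delta .$$
Thus $\pi'$ is cheap for $n$, so it has the same mass $s$ as $\pi$. On the regular integers of the block, $T$ is therefore the translation $n\mapsto n-s$.

For a block that contains a regular integer, let $J$ be the image of the whole block under this translation. It contains a point of $[G/\Psi^2,\,C_0\Psi G]$ and has between $\ell$ and $2\ell$ elements. By equation 8, $J$ is wide, and its scale is at most $C_0\Psi G\le X/2$. The sum of $f(T(n))$ over the regular integers of the block is at most $|J|\,\mathbb E_Jf$. Summing over the blocks proves the lemma. ∎

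## D Multiples in Short Intervals

In this appendix, we prove lemma 5 and theorem 3. Chan [10] also takes a second moment over a short window of moduli, but he estimates it through the Riemann zeta function. We instead use the standard large-sieve reduction to close pairs of fractions, and we count these pairs directly.

We use Selberg's minorant [13, chapter 1]: for an arc of length $\lambda<1$ in $\mathbb R/\mathbb Z$ and an integer $L\ge1$, there is a real trigonometric polynomial $S$ of degree at most $L$ that lies below the indicator of the arc and has mean $\lambda-1/(L+1)$. Its Fourier coefficients satisfy $|\hat S(l)|\le\int|S|\le\lambda+1/(L+1)$.

*Proof of lemma 5.* We may assume that $16\le H<2U$ and $HW\ge4U$, since the claim is otherwise trivial. Let $\lambda=H/(2U)$ and $L=\lfloor4U/H\rfloor$, so $L\le\min\{W,U/4\}$. The minorant for $[0,\lambda]$ has mean at least $\lambda/2$, and its coefficients have modulus at most $2\lambda$.

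If $n\bmod v>H$ for every $v$, then $\sum_vS(n/v)\le0$. Hence
$$\Big|\sum_v\sum_{l=1}^L\hat S(l)\,e^{2\pi iln/v}\Big|\ge\frac{W\lambda}4. \tag{9}$$

Let $\nu$ be the midpoint of the range of $n$. We sum the square of the left side of equation 9 over all integers $n$, with weight $\Phi((n-\nu)/Y)$, where $\Phi(x)=(\sin\pi x)^2/(\pi x)^2$. This weight is nonnegative, and it is at least $4/\pi^2$ on the range of $n$.

The Fourier transform of $\Phi$ is $\max\{1-|x|,0\}$, and all frequencies $l/v$ lie in $(0,1/4]$. By Poisson summation, two frequencies contribute $O(Y\lambda^2)$ if they differ by less than $1/Y$, and nothing otherwise. The exceptional proportion is therefore $O(\mathcal N/W^2)$, where $\mathcal N$ counts the quadruples $(l,l',v,v')$ with
$$|lv'-l'v|\le\Lambda,\qquad\text{where }\Lambda=4U^2/Y\le U/2 .$$

If $l=l'$, then $|v-v'|\le\Lambda/l$. These quadruples number $O(WL+W\Lambda\log U)$.

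By symmetry, it remains to treat $j=l-l'\ge1$. Since $lv'-l'v=l(v'-v)+jv$, we have $jU\le lW+U/2$, and hence $j\le2lW/U$. Let $d=\gcd(l,j)$. The integer $lv'-l'v$ is a multiple of $d$, so it has $O(1+\Lambda/d)$ possible values. Each value fixes $v$ modulo $l/d$. Because $l\le W$, this leaves $O(Wd/l)$ choices for $v$, and each determines $v'$.

Using $\sum_{j\le x}\gcd(l,j)\le x\,\tau(l)$, we find that these quadruples number
$$\ll\sum_{l\le L}\frac Wl\sum_{j\le2lW/U}\big(\gcd(l,j)+\Lambda\big)\ll\frac{W^2}U\sum_{l\le L}\big(\tau(l)+\Lambda\big)\ll\frac{W^2L}U(\log U+\Lambda).$$
Therefore,
$$\frac{\mathcal N}{W^2}\ll\frac LW+\frac{\Lambda\log U}W+\frac LU(\log U+\Lambda).$$
Substituting $L\le4U/H$ and $\Lambda=4U^2/Y$ gives the claim. ∎

This completes the proof of theorem 2.

*Proof of theorem 3.* Let $\psi_0=\min\{\log X,\,\inf_{x\ge X}\psi(x)\}$ and $H=\psi_0(X^{1/2-\theta}+\log X)/2$. Fix a small $\epsilon>0$. Split the integers in $[X-1,2X]$ into intervals of $Y$ elements, where $\epsilon X^{1/2+\theta}\le Y\le3\epsilon X^{1/2+\theta}$.

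On the interval starting at $\nu$, apply lemma 5 with $U=\sqrt\nu$ and the first $W=\lceil\epsilon X^\theta\rceil$ integers $v\ge U$. Because $\theta>1/4$, the exceptional proportion is
$$O_\epsilon\big(1/\psi_0+X^{1/2-2\theta}\log X\big)=o(1).$$

For every other $n$, some $s=v\lfloor n/v\rfloor$ lies in $[n-H,n]$. The numbers $v$, $s/v$, and $\sqrt s$ all equal $U+O(\epsilon X^\theta)$, with an absolute implied constant. If $\epsilon$ is small enough in terms of $C$, then $s$ is a $(\theta,C)$-almost square. Taking $n=\lfloor x\rfloor$ proves the theorem. ∎
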